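# The Teaching Complexity of Inverse Reinforcement Learning: A Dichotomy and Its Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many demonstrations a teacher needs to bring a sequential maximum causal entropy IRL learner within $\epsilon$ of an optimal policy. Known bounds of order $\log\frac1\epsilon$ assume that the demonstrations are rich enough to aim every gradient at the target. We drop this assumption for learners with linear rewards. For every finite MDP and feature map, the smallest achievable error is $\exp(-\kappa\tau+O(\log\tau))$, where $\tau$ is the sum of the learning rates and $\kappa\ge0$ is the value of a piecewise linear control problem. At a constant learning rate, the teaching complexity is therefore either logarithmic or at least polynomial in $1/\epsilon$. We then prove that it is undecidable which case holds, so no checkable richness condition characterizes fast teaching. Two broad classes can nevertheless be classified. Deterministic MDPs are always slow. If the learner can represent the reward and the expert's return is random, almost every parametrization is fast, even for a teacher who never observes the learner.

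## 1 Introduction

An inverse reinforcement learning (IRL) agent acquires a skill by fitting a reward function to demonstrations. A teacher who selects and orders these demonstrations may be able to speed up the process. The basic question is by how much.

Kamalaruban et al. (2019) posed this question for a learner that takes one gradient step of maximum causal entropy IRL (MCE-IRL) per demonstration. They proved that an omniscient teacher needs $O(\log\frac1\epsilon)$ demonstrations under a *richness* assumption: at every step, some demonstration must move the learner almost exactly toward a target parameter, by a fixed fraction of the remaining distance. Yengera et al. (2021) obtained such a rate without knowledge of the update rule, again under a richness condition.

These conditions concern the learner's entire future trajectory. They do not say which MDPs can be taught quickly, what happens in the others, or how much teaching gains over random demonstrations. We address these questions for linear rewards, in the teaching model of Kamalaruban et al.

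### 1.1 Overview of Our Approach

A soft Bellman policy is nearly optimal only when its parameter is large. At that scale, the learner behaves like a piecewise linear dynamical system. We show that the two stay within logarithmic distance, uniformly over demonstration sequences and without a small step size. This has three consequences.

- **The optimal rate on every instance (Theorem 1).** One number $\kappa$, independent of the learning rates and the initialization, determines the best achievable error up to polynomial factors. At a constant rate $\eta$, the teaching complexity is $\frac1{\kappa\eta}\log\frac1\epsilon+O(\log\log\frac1\epsilon)$ if $\kappa>0$, and $\epsilon^{-\Omega(1)}$ if $\kappa=0$.
- **Undecidability (Theorem 2).** No algorithm distinguishes the two cases, even for two-step MDPs whose only random transition is a fair coin.
- **Blackbox teaching (Theorems 3 and 4).** Under a generic condition, alternating between lucky and unlucky rollouts achieves the optimal order. The gain over random demonstrations is quadratic at a constant learning rate and superpolynomial at the rate $1/\sqrt t$.

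## 2 Problem Setup

### 2.1 Environment

Let $(\mathcal S,\mathcal A,P,\gamma,P_0,R^E)$ be a finite MDP with transition kernel $P$ and discount $\gamma\in(0,1)$. Let $\mathcal S_0$ be the support of the initial distribution $P_0$. The target $\pi^E$ is a stationary optimal policy for $R^E$, possibly stochastic. The learner has features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. An *instance* consists of the MDP, $\pi^E$ and $\phi$. It is *realizable* if $R^E=\langle w,\phi\rangle$ for some $w$.

### 2.2 Interaction between Learner and Teacher

Let $\Xi_s$ be the set of trajectories from $s$ in which every step has positive probability under $\pi^E$ and $P$. At time $t=0,1,\dots$, the teacher chooses $s_t\in\mathcal S_0$ and shows some $\xi_t\in\Xi_{s_t}$, and the learner updates. As in Kamalaruban et al. (2019), the teacher may choose among possible rollouts but cannot fabricate one.

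### 2.3 Occupancy Measure and Expected Reward

Let $\rho^{\pi,s}$ be the discounted state-action occupancy of $\pi$ from $s$, normalized to total mass one. Define

$$\mu^{\pi,s}=\sum_{s',a}\rho^{\pi,s}(s',a)\phi(s',a),\qquad \mu^\xi=(1-\gamma)\sum_i\gamma^i\phi(s_i,a_i)\quad\text{for }\xi=(s_i,a_i)_{i\ge0}.$$

We abbreviate $\mu^{E,s}=\mu^{\pi^E,s}$. The expected discounted reward of $\pi$ from $P_0$ is $\nu^\pi$. We exclude the trivial case in which all policies have the same $\nu^\pi$.

### 2.4 Teaching Objective

The error of $\pi$ is $\nu^{\pi^E}-\nu^\pi$. Let $\mathrm{Err}^*(T)$ be the infimum of the learner's final error over all sequences of $T$ demonstrations. The *teaching complexity* $N(\epsilon)$ is the length of a shortest sequence that achieves error at most $\epsilon$. Lower bounds on these quantities apply to all teachers, interactive or not.

## 3 Omniscient Teaching Setting

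### 3.1 Learner Model

With parameter $\lambda$, the learner follows the soft Bellman policy $\pi_\lambda(a\mid s)=e^{Q_\lambda(s,a)-V_\lambda(s)}$, where

$$V_\lambda(s)=\log\sum_ae^{Q_\lambda(s,a)},\qquad Q_\lambda(s,a)=\langle\lambda,\phi(s,a)\rangle+\gamma\sum_{s'}P(s'\mid s,a)V_\lambda(s').$$

Its error is denoted $\mathrm{Err}(\lambda)$. From an arbitrary $\lambda_0$, it updates by

$$\lambda_{t+1}=\lambda_t+\eta_t\big(\mu^{\xi_t}-\mu^{\pi_{\lambda_t},s_t}\big).$$

This is the sequential MCE-IRL learner of Kamalaruban et al. with a linear reward. They also project onto a sufficiently large ball, whose radius we take to be infinite. The learning rates satisfy $0<\eta_t\le\bar\eta$, and we put

$$\tau_T=\sum_{t<T}\eta_t,\qquad \ell_T=\log(e+\tau_T).$$

Positive constants $c,C$ may change from line to line. They depend on the instance and $\bar\eta$, but never on $T$ or the demonstrations. In Corollary 1, Proposition 1 and Section 5, they may also depend on $\lambda_0$ and the learning rate schedule.

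### 3.2 The Teaching Exponent

**Margin.** For $x\in\mathbb R^d$, let $\Delta_x(s,a)=V^*_x(s)-Q^*_x(s,a)$ be the action gap in the ordinary MDP with reward $\langle x,\phi\rangle$. Let $\Delta^E$ be the action gap for $R^E$. A *mistake path* is a sequence $(s_0,a_0,\dots,s_k,a_k)$ with distinct states, $s_0\in\mathcal S_0$, positive transition probabilities, and $\Delta^E(s_k,a_k)>0$. The *margin* of $x$ is

$$\Gamma(x)=\min_{\text{mistake paths}}\ \sum_{i=0}^k\Delta_x(s_i,a_i).$$

It is nonnegative, Lipschitz and positively homogeneous.

**Plans.** Let $U_s$ be the finite set of vectors $\mu^{\pi,s}$ with $\pi$ deterministic and stationary. Define

$$h_s(x)=\max_{u\in U_s}\langle x,u\rangle,\qquad U_s^\delta(x)=\{u\in U_s:\langle x,u\rangle\ge h_s(x)-\delta\}.$$

A *lesson* is a demonstration $\xi\in\Xi_s$, with $s\in\mathcal S_0$, together with a real duration. A *plan* is a finite list of lessons. Its *path* starts at $x(0)=0$ and, during each lesson, solves

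$$\dot x\in\mu^\xi-\partial h_s(x)=\mu^\xi-\operatorname{conv}U_s^0(x)\quad\text{almost everywhere}.$$

The subgradient flow of a finite convex function has a unique absolutely continuous solution from each starting point (Brezis, 1973), so the path is well defined. Let $\mathcal K$ be the bounded set of endpoints of plans of total duration one. By homogeneity, the endpoints of plans of duration $\tau$ form $\tau\mathcal K$. The *teaching exponent* is

$$\kappa=\sup_{x\in\mathcal K}\Gamma(x).$$

**Example.** Suppose two start states each offer a correct and an incorrect action, with feature differences $(1,1)$ and $(-1,1)$. Then $\Gamma(x)>0$ exactly when $x_2>|x_1|$. A third start state flips a fair coin, with $\mu^\xi=\pm(1,0)$. No multiple of this vector has positive margin. However, showing heads leads to $(1,0)$, the second start state corrects this to $(\frac12,\frac12)$, and showing tails then leads to $(0,\frac12)$. Thus $\kappa>0$. The plan works by provoking a mistake and keeping the correction.

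### 3.3 Omniscient Teacher

Each $\Xi_s$ has a finite subset $\Xi_s^\circ$ whose feature vectors have the same convex hull (Appendix A). Put $F=\max\|\phi\|$ and $\delta_0=4F^2\bar\eta$. The following teacher rounds a plan to a sequence of demonstrations.

> **Algorithm 1: PlanTeacher**
>
> Input: a plan of duration $\tau_T$ with path $x(\cdot)$. Set $y_0=0$. For $t=0,\dots,T-1$:
> 1. Choose $s\in\mathcal S_0$, $\xi\in\Xi_s^\circ$ and $u\in U_s^{\delta_0}(x(\tau_t))$ to minimize $\langle y_t-x(\tau_t),\mu^\xi-u\rangle$.
> 2. Show $\xi$ and set $y_{t+1}=y_t+\eta_t(\mu^\xi-u)$.

## 4 Omniscient Teaching Setting: Analysis

The proofs for this section are in Appendices A and B.

### 4.1 From Parameters to Expected Reward

The margin determines the learner's error up to a constant factor.

**Lemma 1.** *For all $\lambda$, $s\in\mathcal S_0$ and $\delta\ge0$:*

*(a) $ce^{-\Gamma(\lambda)}\le\mathrm{Err}(\lambda)\le Ce^{-\Gamma(\lambda)}$;*

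*(b) $\operatorname{dist}\big(\mu^{\pi_\lambda,s},\operatorname{conv}U_s^\delta(\lambda)\big)\le Ce^{-\delta}$.*

### 4.2 Tracking a Plan

We use a robust form of the perceptron cycling theorem of Block and Levin (1970). Section 6 discusses its predecessors.

**Lemma 2.** *For every finite $B\subset\mathbb R^d$ there is a constant $C_B$ with the following property. Suppose $\delta\ge0$ and, for $t<T$,*

$$z_{t+1}=z_t-\eta_tb_t+e_t,\qquad b_t\in\operatorname{conv}\{b\in B:\langle b,z_t\rangle\ge-\delta\}.$$

*Then, for all $t\le T$,*

$$\|z_t\|\le\|z_0\|+C_B\Big(\delta+\bar\eta+\max_{k\le T}\Big\|\sum_{j<k}e_j\Big\|\Big).$$

It implies that the learner stays close to any nearly greedy learner that receives the same demonstrations.

**Lemma 3.** *Suppose $y_0=0$ and $y_{t+1}=y_t+\eta_t(\mu^{\xi_t}-g_t)$ with $g_t\in\operatorname{conv}U_{s_t}^\delta(y_t)$. Then $\|\lambda_T-y_T\|\le\|\lambda_0\|+C(\delta+\ell_T)$.*

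### 4.3 The Optimal Rate

**Theorem 1.** *For every instance and all learning rates in $(0,\bar\eta]$, the set of parameters $\lambda_T$ that a teacher can reach is within Hausdorff distance $\|\lambda_0\|+C\ell_T$ of $\tau_T\mathcal K$. Moreover,*

$$\big|\log\mathrm{Err}^*(T)+\kappa\tau_T\big|\le C(\|\lambda_0\|+\ell_T).$$

*PlanTeacher attains the upper bound on the error with a sequence that does not depend on $\lambda_0$.*

**Corollary 1 (dichotomy).** *Let $\eta_t=\eta$ and $\epsilon\to0$.*

1. *If $\kappa>0$, then $N(\epsilon)=\frac1{\kappa\eta}\log\frac1\epsilon+O(\log\log\frac1\epsilon)$.*
2. *If $\kappa=0$, then $N(\epsilon)\ge\epsilon^{-c}$.*
3. *Every realizable instance has $N(\epsilon)=O(\frac1\epsilon\log\frac1\epsilon)$.*

For example, no instance has teaching complexity $\Theta(\log^2\frac1\epsilon)$. Changing the learning rate or the initialization cannot move an instance from one case to the other.

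**Proposition 1.** *If the transitions are deterministic, then $\kappa=0$. If every state also has a unique optimal action, then $\mathrm{Err}^*(T)\ge c/(1+\tau_T)$.*

### 4.4 Undecidability

One would like to replace richness by a test on the instance that is both necessary and sufficient. No such test exists.

**Theorem 2.** *No algorithm decides, given an instance with rational data, whether $\kappa>0$. This remains true when:*

- *$\pi^E$ is deterministic and $R^E$ is one of the learner's features;*
- *every trajectory enters an absorbing state with zero features within two steps;*
- *all transitions are deterministic, except for a fair coin flip at one state.*

*Hence, for any constant learning rate, it is undecidable whether $N(\epsilon)=\Theta(\log\frac1\epsilon)$ or $N(\epsilon)=\epsilon^{-\Theta(1)}$.*

In the proof, a completed lesson performs an orthogonal projection, and products of projections encode the Post correspondence problem. The difficulty is that the teacher can interrupt and interleave lessons arbitrarily. We add a coordinate that records such deviations and show that they always cost more than they gain. Theorem 1 then transfers the conclusion from plans to the actual learner.

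## 5 Blackbox Teaching Setting

The learner is still that of Section 3.1. The teacher now knows neither its features, nor its learning rates, nor its initialization, and never observes its policy. We assume $\eta_t\asymp(t+1)^{-\alpha}$ for some $\alpha\in[0,1)$. Let $G(\xi)$ be the discounted $R^E$-return of $\xi$.

> **Algorithm 2: LuckTeacher**
>
> Input: a budget $T$ and a bias $\beta\in[0,\frac12]$. For $t=0,\dots,T-1$:
> 1. Let the *phase* $k$ be the largest integer with $T-t\le T/k!$.
> 2. Draw $s\sim P_0$ and two independent rollouts $\xi,\xi'$ of $\pi^E$ from $s$.
> 3. Show $\xi$ with probability $\frac12+(-1)^k\beta\operatorname{sgn}(G(\xi)-G(\xi'))$. Otherwise show $\xi'$.

For $\beta=0$ this is the *agnostic* teacher, who shows random demonstrations.

**A generic condition.** Define

$$\mathcal D=\{\mu^{E,s}-u:s\in\mathcal S_0,\ u\in U_s\},\qquad\mathcal C=\{x:\langle a,x\rangle\ge0\text{ for all }a\in\mathcal D\}.$$

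Thus $\mathcal C$ is the cone of weights for which $\pi^E$ is optimal from $\mathcal S_0$. Let $\Pi$ be the orthogonal projector onto its span, and let $\mathcal B=\Pi\mathcal D\setminus\{0\}$. With $\xi,\xi'$ drawn as in Algorithm 2, put

$$v=\mathbb E\big[\operatorname{sgn}(G(\xi)-G(\xi'))(\mu^\xi-\mu^{\xi'})\big].$$

An instance is *transversal* if it is realizable and $\langle b,v\rangle\ne0$ for all $b\in\mathcal B$.

**Proposition 2.** *Suppose an instance is realizable and the expert's return from some start state has positive variance. Then the instance with features $M\phi$ is transversal for almost every invertible matrix $M$.*

**Theorem 3.** *On a transversal instance there is $\beta_0>0$ such that, for all $T\ge1$ and $0<\beta\le\beta_0$, LuckTeacher achieves*

$$\mathbb E\,\mathrm{Err}(\lambda_T)\le CT\exp(-c\beta^2\tau_T).$$

*In particular, $\kappa>0$.*

A teacher who does not know $\beta_0$ can let $\beta$ tend to zero arbitrarily slowly with $T$. This costs an arbitrarily slowly growing factor in demonstrations.

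**Comparison with random demonstrations.** Put $\sigma_T^2=\sum_{t<T}\eta_t^2$.

**Theorem 4.** *Fix $p\in(0,1)$. For the agnostic teacher and all large $T$, each of the following holds with probability at least $1-p$.*

*(a) On any instance, $\min_{t\le T}\mathrm{Err}(\lambda_t)\ge\exp(-C_p(\sigma_T+\ell_T))$.*

*(b) On a transversal instance with $\alpha<\frac12$, $\mathrm{Err}(\lambda_T)\le\exp(-c_p\sigma_T)$.*

The proofs are in Appendix C. On transversal instances, the numbers of demonstrations needed at a fixed confidence level are therefore as follows.

| Learning rate | Best teacher, and LuckTeacher with fixed $0<\beta\le\beta_0$ | Agnostic teacher |
|---|---|---|
| $\alpha=0$ | $\Theta(\log\frac1\epsilon)$ | $\Theta(\log^2\frac1\epsilon)$ |
| $0<\alpha<\frac12$ | $\Theta(\log^{1/(1-\alpha)}\frac1\epsilon)$ | $\Theta(\log^{2/(1-2\alpha)}\frac1\epsilon)$ |
| $\frac12\le\alpha<1$ | $\Theta(\log^{1/(1-\alpha)}\frac1\epsilon)$ | $\epsilon^{-\Omega(1)}$ |

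## 6 Related Work

**Teaching sequential tasks.** Cakmak and Lopes (2012) and Brown and Niekum (2019) choose a batch of demonstrations that identifies the cone of rewards consistent with the expert. The closest results to ours are the conditional rates of Kamalaruban et al. (2019) and Yengera et al. (2021). The latter assume that the target equals $\pi_\lambda$ for a finite $\lambda$, which by Lemma 1 excludes the optimal targets studied here. Zayanov et al. (2023) study teaching with limited feedback experimentally. Schlaginhaufen and Kamgarpour (2026) give statistical rates for IRL from sampled demonstrations.

**Iterative machine teaching.** Liu et al. (2017, 2018) introduced exponential teachability and gave sufficient conditions when examples can be synthesized, combined or rescaled. Lessard et al. (2019) formulated the teaching of a least-squares learner as time-optimal control, using the limit of small step sizes. Our control problem arises instead from large parameters.

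**Piecewise linear dynamics.** Lemma 2 descends from the perceptron cycling theorem (Block and Levin, 1970). Bounds in terms of cumulative perturbations are known for polyhedral reflection maps (Dupuis and Ishii, 1991) and for the flow of a fixed piecewise linear convex function (Sharifnassab et al., 2020). Our proof uses the Dupuis–Ishii idea of a convex potential that is flat across each relevant hyperplane. The rounding in Algorithm 1 is a form of herding, whose link to perceptron cycling is due to Gelfand et al. (2010). The slow rate in Proposition 1 parallels separable logistic regression (Soudry et al., 2018).

**Hardness of learning dynamics.** Chatziafratis et al. (2019) proved that predicting online gradient descent on a prescribed cyclic data sequence is PSPACE-hard. Theorem 2 concerns the best asymptotic rate over all sequences. Its first step, the encoding of word problems by matrices, is classical (Paterson, 1970; Blondel and Canterini, 2003).

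## 7 Conclusions

We determined the optimal teaching error for linear sequential MCE-IRL on every finite instance, up to polynomial factors. Teaching is either logarithmic or at least polynomial, and the boundary between the two is undecidable. The logarithmic case requires random transitions, and generically a random return suffices for a realizable reward.

Our constants depend on the instance and can be very large. We have not treated nonlinear rewards or the objective of matching occupancy measures. The instances in Theorem 2 have tied optimal actions, and we do not know whether the problem is decidable without ties.

## References

- Block, H. D., and Levin, S. A. (1970). On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. AMS*.
- Blondel, V., and Canterini, V. (2003). Undecidable problems for probabilistic automata of fixed dimension. *Theory Comput. Syst.*
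- Brezis, H. (1973). *Opérateurs maximaux monotones*. North-Holland.
- Brown, D., and Niekum, S. (2019). Machine teaching for inverse reinforcement learning: Algorithms and applications. *AAAI*.
- Cakmak, M., and Lopes, M. (2012). Algorithmic and human teaching of sequential decision tasks. *AAAI*.
- Chatziafratis, V., Roughgarden, T., and Wang, J. (2019). On the computational power of online gradient descent. *COLT*.
- Dupuis, P., and Ishii, H. (1991). On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics*.
- Gelfand, A., et al. (2010). On herding and the perceptron cycling theorem. *NeurIPS*.
- Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*
- Hoffman, A. (1952). On approximate solutions of systems of linear inequalities. *J. Res. NBS*.
- Kamalaruban, P., Devidze, R., Cevher, V., and Singla, A. (2019). Interactive teaching algorithms for inverse reinforcement learning. *IJCAI*.
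- Lessard, L., Zhang, X., and Zhu, X. (2019). An optimal control approach to sequential machine teaching. *AISTATS*.
- Liu, W., et al. (2017). Iterative machine teaching. *ICML*.
- Liu, W., et al. (2018). Towards black-box iterative machine teaching. *ICML*.
- Paterson, M. (1970). Unsolvability in 3×3 matrices. *Stud. Appl. Math.*
- Post, E. (1946). A variant of a recursively unsolvable problem. *Bull. AMS*.
- Prokhorov, Yu. (1956). Convergence of random processes and limit theorems in probability theory. *Theory Probab. Appl.*
- Puterman, M. (1994). *Markov Decision Processes*. Wiley.
- Schlaginhaufen, A., and Kamgarpour, M. (2026). Fast rates for inverse reinforcement learning. arXiv:2605.14599.
- Sharifnassab, A., Tsitsiklis, J., and Golestani, S. J. (2020). Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems. *IEEE Trans. Autom. Control*.
- Soudry, D., et al. (2018). The implicit bias of gradient descent on separable data. *JMLR*.
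- Yengera, G., Devidze, R., Kamalaruban, P., and Singla, A. (2021). Curriculum design for teaching via demonstrations: Theory and applications. *NeurIPS*.
- Zayanov, R., Melo, F., and Lopes, M. (2023). Interactively teaching an inverse reinforcement learner with limited feedback. arXiv:2309.09095.

## A Proofs for the Optimal Rate

We use two standard facts about finite discounted MDPs (Puterman, 1994). First, the occupancy measure of any policy, even a history-dependent one, is a convex combination of those of deterministic stationary policies. Second,

$$h_s(x)-\langle x,\mu^{\pi,s}\rangle=\sum_{s',a}\rho^{\pi,s}(s',a)\Delta_x(s',a),\qquad \nu^{\pi^E}-\nu^\pi=\mathbb E_\pi\sum_i\gamma^i\Delta^E(s_i,a_i).\tag{1}$$

The elements of $\Xi_s$ are the runs of a deterministic MDP in which one selects an admissible pair of action and next state. The first fact, applied to that MDP, gives the finite set $\Xi_s^\circ$.

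We write $\Pi_W$ for the orthogonal projector onto a subspace $W$. Directly from the definition,

$$U_s^\delta(x)\subseteq U_s^{\delta+2F\|x-y\|}(y).\tag{2}$$

### A.1 Proof of Lemma 1

The soft values $V_\lambda,Q_\lambda$ exceed $V_\lambda^*,Q_\lambda^*$ by amounts in $[0,H]$, where $H=\log|\mathcal A|/(1-\gamma)$. Hence

$$e^{-H-\Delta_\lambda(s,a)}\le\pi_\lambda(a\mid s)\le e^{H-\Delta_\lambda(s,a)}.\tag{3}$$

(a) A trajectory of $\pi_\lambda$ begins with a minimizing mistake path with probability at least $ce^{-\Gamma(\lambda)}$. With (1), this gives the lower bound.

Conversely, suppose a trajectory has $\Delta^E(s_i,a_i)>0$. Erasing loops from its first $i+1$ steps leaves a mistake path whose state-action pairs occur at increasing times. For a fixed path and fixed times, this event has probability at most the product of the path's action probabilities, which is at most $e^{H|\mathcal S|-\Gamma(\lambda)}$. There are finitely many paths and at most $(i+1)^{|\mathcal S|}$ choices of times. Since $\sum_i\gamma^i(i+1)^{|\mathcal S|}<\infty$, (1) gives the upper bound.

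(b) In each state, move the probability of all actions with $\Delta_\lambda>\delta$ to an action with $\Delta_\lambda=0$. Call the result $\pi'$. By (3), each action distribution changes by at most $Ce^{-\delta}$, so $\|\mu^{\pi',s}-\mu^{\pi_\lambda,s}\|\le Ce^{-\delta}$. The vector $\mu^{\pi',s}$ is a convex combination of the feature expectations of deterministic policies that use only actions with $\Delta_\lambda\le\delta$. By (1), these lie in $U_s^\delta(\lambda)$. ∎

### A.2 Proof of Lemma 2

Let $D=\max_{b\in B}\|b\|$, which we may assume is positive. Replace $z_t$ by $z_t-\sum_{j<t}e_j$, and increase $\delta$ by $D\max_k\|\sum_{j<k}e_j\|$. This reduces the lemma to the case $e_t=0$.

Put $\delta'=\delta+\bar\eta D^2$. Every $b$ in the convex combination $b_t$ satisfies $\langle b,z_{t+1}\rangle\ge-\delta'$.

Let $\mathcal W$ be the finite family of all intersections of subspaces $b^\perp$ with $b\in B$, including $\mathbb R^d$. Let $\sigma$ be the smallest nonzero value of $\|\Pi_Wb\|$ over $W\in\mathcal W$ and $b\in B$. Define

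$$K_0=0,\qquad K_{k+1}=K_k+\frac{(D\sqrt{K_k}+2\delta')^2}{\sigma^2},\qquad\Psi(z)=\max_{W\in\mathcal W}\big(\|\Pi_Wz\|^2+K_{\operatorname{codim}W}\big).$$

The ratio $K_d/\delta'^2$ depends only on $B$.

Let $W$, of codimension $k$, attain the maximum at $z=z_{t+1}$. Comparison with $\mathbb R^d$ gives $\|z-\Pi_Wz\|\le\sqrt{K_k}$. So each $b$ used in $b_t$ satisfies

$$\langle b,\Pi_Wz\rangle\ge-\delta'-D\sqrt{K_k}.$$

If $\Pi_Wb\ne0$, comparison with $W\cap b^\perp$ gives

$$\frac{\langle b,\Pi_Wz\rangle^2}{\|\Pi_Wb\|^2}\ge K_{k+1}-K_k,\qquad\text{hence}\qquad|\langle b,\Pi_Wz\rangle|\ge D\sqrt{K_k}+2\delta'.$$

The inner product must then be positive. If $\Pi_Wb=0$, it is zero. Thus $\langle b_t,\Pi_Wz_{t+1}\rangle\ge0$.

Since $z_t=z_{t+1}+\eta_tb_t$, it follows that $\|\Pi_Wz_t\|\ge\|\Pi_Wz_{t+1}\|$, and so $\Psi(z_t)\ge\Psi(z_{t+1})$. Therefore $\|z_t\|^2\le\Psi(z_t)\le\Psi(z_0)\le\|z_0\|^2+K_d$. ∎

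### A.3 Proof of Lemma 3

By Lemma 1(b), $\mu^{\pi_{\lambda_t},s_t}$ is within $Ce^{-\ell_T}$ of some $g_t'\in\operatorname{conv}U_{s_t}^{\ell_T}(\lambda_t)$. So $z_t=\lambda_t-y_t$ satisfies

$$z_{t+1}=z_t-\eta_t(g_t'-g_t)+e_t,\qquad\sum_{t<T}\|e_t\|\le C\tau_Te^{-\ell_T}\le C.$$

The vector $g_t'-g_t$ is a convex combination of differences $u'-u$ of elements of $U_{s_t}$ with $\langle u'-u,\lambda_t\rangle\ge-\ell_T$ and $\langle u'-u,y_t\rangle\le\delta$. These satisfy $\langle u'-u,z_t\rangle\ge-\ell_T-\delta$. Apply Lemma 2 with $B=\bigcup_s(U_s-U_s)$. ∎

### A.4 Proof of Theorem 1

Paths have speed at most $2F$. By (2), every path satisfies

$$U_s^0(x(\theta))\subseteq U_s^{\delta_0}(x(\tau_t))\qquad\text{for }\theta\in[\tau_t,\tau_{t+1}].\tag{4}$$

*From demonstrations to plans.* Given $\xi_0,\dots,\xi_{T-1}$, take the plan that shows $\xi_t$ for duration $\eta_t$. By (4), the points $y_t=x(\tau_t)$ satisfy Lemma 3 with $\delta=\delta_0$. So $\lambda_T$ is within $\|\lambda_0\|+C\ell_T$ of $\tau_T\mathcal K$.

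*From plans to demonstrations.* Run Algorithm 1 on any plan of duration $\tau_T$. Let $\mathcal F_t$ be the set of vectors $\mu^\xi-u$ available at step $t$, and let $f_t$ be the chosen one. By (4) and the definition of $\Xi_s^\circ$, we have $x(\tau_{t+1})-x(\tau_t)=\eta_t\bar f_t$ for some $\bar f_t\in\operatorname{conv}\mathcal F_t$. Thus $z_t=y_t-x(\tau_t)$ satisfies

$$z_{t+1}=z_t-\eta_t(\bar f_t-f_t),\qquad\langle f-f_t,z_t\rangle\ge0\quad\text{for all }f\in\mathcal F_t.$$

The differences $f-f_t$ lie in a finite set that does not depend on the plan. Lemma 2 gives $\|z_t\|\le C$. By (2), the chosen $u$ lies in $U_s^C(y_t)$. Lemma 3 now gives $\|\lambda_T-x(\tau_T)\|\le\|\lambda_0\|+C\ell_T$.

This proves the Hausdorff bound. The error bound follows from Lemma 1(a), since $\Gamma$ is Lipschitz and its supremum over $\tau_T\mathcal K$ is $\kappa\tau_T$. For the last assertion, use any plan whose endpoint has margin at least $\kappa\tau_T-1$. ∎

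### A.5 Proofs of Corollary 1 and Proposition 1

Define the *accumulated luck* $Y_t=\sum_{j<t}\eta_j(\mu^{\xi_j}-\mu^{E,s_j})$. Let $\mathcal D$ and $\mathcal C$ be as in Section 5.

**Lemma 4.** *For every sequence of demonstrations and every $t<T$,*

$$\lambda_{t+1}-\lambda_t=Y_{t+1}-Y_t+\eta_ta_t+e_t,\qquad a_t\in\operatorname{conv}\{a\in\mathcal D:\langle a,\lambda_t\rangle\le\ell_T\},\tag{5}$$

*where $\sum_{t<T}\|e_t\|\le C$. For $x\in\mathcal C$ and $t'\le t\le T$,*

$$\|\lambda_t-x\|\le\|\lambda_{t'}-x\|+C\Big(\ell_T+\max_{t'\le j\le T}\|Y_j-Y_{t'}\|\Big).\tag{6}$$

*Proof.* Equation (5) follows from Lemma 1(b) with $\delta=\ell_T$, because $\langle\lambda,\mu^{E,s}\rangle\le h_s(\lambda)$. Each $a$ in (5) satisfies $\langle-a,\lambda_t-x\rangle\ge-\ell_T$. So Lemma 2 with $B=-\mathcal D$ gives (6). ∎

*Proof of Corollary 1.* Parts 1 and 2 follow by solving the bounds of Theorem 1 for $T$.

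For part 3, draw $s_t\sim P_0$ independently, and choose $\xi_t\in\Xi_{s_t}^\circ$ to minimize $\langle Y_t,\mu^\xi\rangle$. Then $\mu^{E,s_t}-\mu^{\xi_t}$ is a convex combination of vectors $\mu^\xi-\mu^{\xi_t}$, with $\xi\in\Xi^\circ_{s_t}$, whose inner products with $Y_t$ are nonnegative. Lemma 2 gives $\|Y_t\|\le C$, and (6) with $x=0$ gives $\|\lambda_T\|\le C\ell_T$. Hence

$$(1-\gamma)\sum_{t<T}\eta_t\,\mathbb E\,\mathrm{Err}(\lambda_t)=\mathbb E\langle w,\lambda_T-\lambda_0-Y_T\rangle\le C\ell_T.$$

So some sequence of length less than $T$ has error at most $C\ell_T/\tau_T$. ∎

*Proof of Proposition 1.* With deterministic transitions, each $\xi\in\Xi_s$ is the only run of some time-dependent policy, so $\langle x,\mu^\xi\rangle\le h_s(x)$. Along any path,

$$\tfrac{d}{d\theta}\tfrac12\|x\|^2=\langle x,\mu^\xi\rangle-h_s(x)\le0.$$

Thus $\mathcal K=\{0\}$ and $\kappa=0$.

If optimal actions are unique, then $\mu^\xi=\mu^{E,s}$. The norm $\|\mu^{E,s}-\mu^{\pi_\lambda,s}\|$ is at most $C$ times the occupancy of non-expert actions under $\pi_\lambda$, and by (1) this is at most $C\,\mathrm{Err}(\lambda)$. Therefore $\Gamma(\lambda_{t+1})\le\Gamma(\lambda_t)+C\eta_te^{-\Gamma(\lambda_t)}$. The last term is bounded, so $e^{\Gamma(\lambda_{t+1})}\le e^{\Gamma(\lambda_t)}+C\eta_t$. Sum over $t$ and apply Lemma 1(a). ∎

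## B Proof of Theorem 2

An input to the Post correspondence problem (PCP) is a list of $k$ pairs of nonempty words over $\{1,2\}$. It is solvable if some nonempty sequence of indices makes the concatenation of the first words equal to that of the second words. Solvability is undecidable (Post, 1946). We construct an instance that has $\kappa>0$ exactly when the input is solvable.

### B.1 From Words to Projections

Read words as base-3 numerals, so that distinct words have distinct values. Represent two words with values $y_2,y_3$ by $y=(1,y_2,y_3)$. Appending the $i$-th pair multiplies $y$ by a nonsingular triangular integer matrix $B_i$.

Put $A_i=B_i\otimes B_i$ and $y^\circ=(1,0,0)\otimes(1,0,0)$. Choose $f\in\mathbb Z^9$ with $\langle f,y\otimes y\rangle=y_1^2-2(y_2-y_3)^2$. The input is solvable exactly when $\langle f,A_{i_j}\cdots A_{i_1}y^\circ\rangle>0$ for some nonempty product.

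Form a directed graph with nodes $o$, $*$, and $i,i'$ for $1\le i\le k$. Its edges are

$$o\to i,\qquad i\to i',\qquad i'\to *,\qquad *\to i.$$

The edge $e=(i\to i')$ has label $A_e=A_i$. All other edges have label $A_e=I$. The products of labels along walks from $o$ to $*$ are exactly the nonempty products of the $A_i$. No two edges have the same pair of endpoints.

Let $W$ be the symmetric block matrix with blocks $W_{n'n}=A_e$ and $W_{nn'}=A_e^\top$ for each edge $e=(n\to n')$, and zero blocks elsewhere. Let $c_0$ be an integer greater than twice its largest absolute row sum. Then $c_0I+W$ is positive definite. By diagonal dominance, it is a sum of matrices $\zeta\zeta^\top$ in which $\zeta$ has one or two nonzero entries, each $\pm1$. So we can compute an integer matrix $Z$, with some number $m$ of rows, such that $Z^\top Z=c_0I+W$.

Let $Z_n$ be the block of nine columns for node $n$. Let $V_n\subset\mathbb R^m$ be its range, and write $\Pi_n=\Pi_{V_n}$. The subspaces $V_n$ are linearly independent. For each edge $e=(n\to n')$,

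$$\Pi_{n'}Z_ny=Z_{n'}A_ey/c_0,\qquad\text{and so}\qquad\|\Pi_{n'}x\|\le\tfrac12\|x\|\ \text{ for }x\in V_n.\tag{7}$$

Put $x^\circ=Z_oy^\circ$ and $b=Z_*f$. Let $O_n\subset V_n$ consist of the nonnegative multiples of the vectors $\Pi_{n_j}\cdots\Pi_{n_1}x^\circ$, over all directed walks $o\to n_1\to\dots\to n_j=n$. In particular, $O_o=\mathbb R_{\ge0}x^\circ$. By (7),

$$\text{the input is solvable}\iff\langle b,x\rangle>0\text{ for some }x\in O_*.\tag{8}$$

For $e=(n\to n')$, let $\Lambda_e=V_n\oplus V_{n'}$, and let $E_e$ be the orthogonal projector onto $\Lambda_e\cap V_{n'}^\perp$.

**Lemma 5.** *For each node $n$ there is a linear map $L_n$ that is the identity on $V_n$ and satisfies $L_nE_e=0$ for all edges $e$ incident to $n$.*

*Proof.* The range of $E_e$ is a complement of $V_n$ in $\Lambda_e$. This is immediate if $n$ is the head of $e$. If $n$ is the tail, it follows from (7) and the invertibility of $A_e$. The edges at $n$ have distinct other endpoints, and the node subspaces are independent. Counting dimensions shows that $V_n$ and these ranges form a direct sum. ∎

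### B.2 The Instance

The parameter is $(x,p,q,z)\in\mathbb R^m\times\mathbb R^3$. The coordinate $p$ will record deviations, and $q$ will record success. There is one start state for each edge, and three more named *coin*, *test* and *exam*. The distribution $P_0$ is uniform on them. Define

$$g_e(x)=\|x-\Pi_{\Lambda_e}x\|_1,\qquad g_{\rm test}(x)=\|x-\Pi_*x\|_1,$$

$$g_{\rm coin}(x)=\|x-\Pi_{\mathbb Rx^\circ}x\|_1+(-\langle x^\circ,x\rangle)_+.$$

These functions vanish on $\Lambda_e$, $V_*$ and $O_o$, respectively, and bound the distances to those sets up to a constant. We arrange that

$$\begin{aligned}
h_e&=\|E_ex\|_1+(g_e(x)-p)_+,\\
h_{\rm coin}&=(g_{\rm coin}(x)-p)_+,\\
h_{\rm test}&=(\langle b,x\rangle-Mq)_++(g_{\rm test}(x)-p)_+,\\
h_{\rm exam}&=\max\{0,\ q-3Mp,\ -z\},
\end{aligned}$$

where the integer $M$ is chosen in Section B.4.

Each function is a maximum of finitely many rational linear forms, among which we include the zero form. Only the form $-z$ at *exam* involves $z$. Take $\gamma=\frac12$. Give each start state one action for each of its forms, with feature vector twice the form's coefficient vector. Duplicate the zero action as needed to equalize the action sets.

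From every start state except *coin*, all actions lead to an absorbing state with zero features. From *coin*, every action leads with probability $\frac12$ each to states $s_+$ and $s_-$. At $s_\pm$, all actions have features $(\pm4x^\circ,0,0,0)$ and lead to the absorbing state. The two outcomes cancel in expectation, so the functions $h_s$ are as displayed.

Let $R^E$ be the last feature. It is zero except at the action $-z$ of *exam*, where it is negative. The expert takes the zero action at every start state and any fixed action elsewhere, and is therefore optimal. Its demonstrations have $\mu^\xi=(\pm x^\circ,0,0,0)$ at *coin* and $\mu^\xi=0$ otherwise. There is only one mistake path, so $\Gamma=2(h_{\rm exam}+z)$. In particular,

$$\Gamma(x,p,q,0)=2(q-3Mp)_+.\tag{9}$$

### B.3 Solvable Inputs Give $\kappa>0$

We describe a path along which $p=0$ and the function $g_j$ of the current lesson $j$ vanishes. The term $(g_j-p)_+$ then has zero as a subgradient and can be ignored.

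A coin lesson of duration one moves $x$ from $0$ to $x^\circ$. Next, suppose $x\in V_n$ and $e=(n\to n')$. The flow of $\|E_ex\|_1$ stays in $\Lambda_e$ and preserves $\Pi_{n'}x$. It decreases $\|E_ex\|$ at rate at least one until it vanishes. So a sufficiently long lesson at $e$ maps $x$ to $\Pi_{n'}x$.

By (8), we can thus reach a point $x\in V_*$ with $\langle b,x\rangle>0$. A short test lesson moves $x$ along $-b\in V_*$ and makes $q$ positive. By (9), the endpoint has positive margin.

### B.4 Unsolvable Inputs Give $\kappa=0$

First consider any plan without exam lessons, so that $z=0$ throughout. During a lesson $j$, the subdifferential sum and chain rules give

$$\dot x=\psi-\dot p\,\zeta,\qquad\zeta\in\partial g_j(x),\qquad0\le\dot p\le1,\qquad\dot p=1\text{ if }g_j(x)>p.$$

The term $\psi$ depends on the lesson.

- At an edge $e$, it lies in the range of $E_e$ and satisfies $\langle\psi,x\rangle\le0$.
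- At *coin*, it equals $\pm x^\circ$.
- At *test*, it equals $-\dot q\,b/M$, where $0\le\dot q\le M$, and $\dot q=0$ if $\langle b,x\rangle<Mq$.

Outside test lessons, $\dot q=0$.

Let $\bar p,\bar q$ be the final values of $p,q$, and put $r=\bar p+\bar q/M$. Call a time in lesson $j$ *legal* if $g_j(x)\le\bar p$. At illegal times $\dot p=1$, so these times have total length at most $\bar p$. This gives the following decomposition.

> **(D)** The path $x(\cdot)$ is the integral of $\psi$ over the legal times of edge and coin lessons, plus a perturbation of total variation at most $Cr$.

Here and below, $C$ depends neither on $M$ nor on the plan. We write $x\approx y$ if $\|x-y\|\le Cr$, and $x\approx X$ if $\operatorname{dist}(x,X)\le Cr$.

**Lemma 6.** *At every legal time $\theta_1$ of a test lesson, $x(\theta_1)\approx O_*$.*

*Proof.* Let $\theta_0$ be the last legal time in an earlier coin lesson, or $0$ if there is none. Then $x(\theta_0)\approx O_o$. By (D),

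$$\|x(\theta')\|\le\|x(\theta)\|+Cr\qquad\text{for }\theta_0\le\theta\le\theta'\le\theta_1.\tag{10}$$

Since $0\in O_*$, we are done if $x\approx0$ at any time in this interval.

List the edge lessons between $\theta_0$ and $\theta_1$ that contain a legal time. Group consecutive entries with the same edge into *runs*, with edges $e_1,\dots,e_R$. If $R=0$, then $x(\theta_1)$ is close to both $V_o$ and $V_*$, so $x(\theta_1)\approx0$. Assume $R\ge1$. Put $t_0=\theta_0$ and $t_R=\theta_1$. For $0<i<R$, let $t_i$ be the last legal time of run $i$.

By (D), $x$ moves by at most $Cr$ from $t_i$ to the first legal time of run $i+1$. Hence $x(t_i)$ is close to both $\Lambda_{e_i}$ and $\Lambda_{e_{i+1}}$, and so $x(t_i)\approx\Lambda_{e_i}\cap\Lambda_{e_{i+1}}$. By independence, this intersection is $V_n$ if the edges share a node $n$, and $\{0\}$ otherwise. Likewise, $x(t_0)\approx V_o\cap\Lambda_{e_1}$ and $x(t_R)\approx\Lambda_{e_R}\cap V_*$.

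If any of these intersections is $\{0\}$, we are done. Otherwise there are nodes $n_0=o,n_1,\dots,n_R=*$ with $x(t_i)\approx V_{n_i}$, such that $n_{i-1}$ and $n_i$ are endpoints of $e_i$, possibly the same one. Put $d_i=\operatorname{dist}(x(t_i),O_{n_i})$. There are three kinds of movement.

*Backward: $e_i=(n_i\to n_{i-1})$.* The term $\psi$ of this edge preserves $\Pi_{n_{i-1}}x$. So (D) gives $x(t_{i-1})\approx\Pi_{n_{i-1}}x(t_i)$. By (7), $\|x(t_{i-1})\|\le\frac12\|x(t_i)\|+Cr$. Together with (10), this yields $x(t_i)\approx0$, and we are done.

*Forward: $e_i=(n_{i-1}\to n_i)$.* In the same way, $x(t_i)\approx\Pi_{n_i}x(t_{i-1})$. Since $\Pi_{n_i}O_{n_{i-1}}\subseteq O_{n_i}$, (7) gives $d_i\le\frac12d_{i-1}+Cr$.

*Waiting: $n_i=\dots=n_j=n$.* The edges $e_{i+1},\dots,e_j$ are all incident to $n$. By Lemma 5 and (D),

$$x(t_j)\approx L_nx(t_j)\approx L_nx(t_i)\approx x(t_i).$$

So $d_j\le d_i+Cr$, with a constant independent of $j-i$.

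If there is no backward step, each forward step followed by a maximal waiting period changes the distance from $d$ to at most $d/2+Cr$. The distance is at most $Cr$ before the first forward step. Summing a geometric series gives $d_R\le Cr$. ∎

By Lemma 6 and (8), there is $C_0$ such that $\langle b,x\rangle\le C_0r$ at all legal times of test lessons. A valid $C_0$ can be computed from the PCP input. Indeed, the proof uses only norms of explicit rational vectors and matrices, and the constants in

$$\operatorname{dist}(x,X\cap X')\le C\big(\operatorname{dist}(x,X)+\operatorname{dist}(x,X')\big)$$

for finitely many pairs of rational subspaces. Choose an integer $M$ with $M^2\ge2C_0$.

At legal times, $q$ increases only while $q\le C_0r/M$. At illegal times, it increases by at most $M\bar p$ in total. Hence

$$\bar q\le\frac{C_0}M\Big(\bar p+\frac{\bar q}M\Big)+M\bar p\le\frac32M\bar p+\frac12\bar q.$$

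So every plan without exam lessons ends with $q\le3Mp$ and $z=0$.

Such a point minimizes $h_{\rm exam}$, so an exam lesson leaves it fixed. By induction, exam lessons can be deleted from any plan without changing its endpoint. By (9), every endpoint has margin zero, and $\kappa=0$. The statement about $N(\epsilon)$ follows from Corollary 1. ∎

## C Proofs for the Blackbox Setting

### C.1 Proof of Proposition 2

Let the columns of $Z$ be a basis of $\operatorname{span}\mathcal C$. We have $w\in\mathcal C$ and $\langle w,v\rangle=(1-\gamma)\mathbb E|G(\xi)-G(\xi')|>0$, so $Z^\top v\ne0$.

Replacing $\phi$ by $M\phi$ replaces $a\in\mathcal D$, $v$ and $Z$ by $Ma$, $Mv$ and $M^{-\top}Z$. Transversality then requires

$$(Z^\top a)^\top\big(Z^\top M^{-1}M^{-\top}Z\big)^{-1}Z^\top v\ne0\qquad\text{whenever }Z^\top a\ne0.$$

As $M$ varies, the middle matrix takes every positive definite value. Each of these finitely many expressions is therefore a nonzero rational function of $M$, and vanishes only on a null set. ∎

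### C.2 Two Lemmas

The first lemma shows that the learner stays near $\mathcal C$. It is a drift argument in the style of Hajek (1982).

**Lemma 7.** *There is $\beta_0>0$ such that, under Algorithm 2 with $0\le\beta\le\beta_0$,*

$$\Pr\Big[\max_{t\le T}\operatorname{dist}(\lambda_t,\mathcal C)>r\Big]\le CTe^{-cr}.$$

*Proof.* Let $x$ be the point of $\mathcal C$ nearest to $\lambda_t$. Put $D_t=\|\lambda_t-x\|$ and $X_t=\mu^{\xi_t}-\mu^{\pi_{\lambda_t},s_t}$. For $D_t>0$,

$$D_{t+1}\le D_t+\frac{\eta_t\langle\lambda_t-x,X_t\rangle+C\eta_t^2}{D_t}.$$

By (1) and (3), $\langle\lambda,\mu^{\pi_\lambda,s}\rangle\ge h_s(\lambda)-C$. Since $x\in\mathcal C$, it follows that

$$\langle\lambda_t-x,\mu^{\pi_{\lambda_t},s}-\mu^{E,s}\rangle\ge\big(h_s(\lambda_t)-\langle\lambda_t,\mu^{E,s}\rangle\big)-C.$$

The term in parentheses is nonnegative, and is the largest violation among the constraints of $\mathcal C$ that belong to $s$. The distance to a fixed nonempty polyhedron is at most a constant times the largest constraint violation (Hoffman, 1952). Averaging over $s\sim P_0$ therefore gives

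$$\mathbb E[\langle\lambda_t-x,X_t\rangle\mid\text{past}]\le-cD_t+C+\beta\|v\|D_t.$$

For small $\beta_0$ and a large constant $r_0$, we obtain $\mathbb E[D_{t+1}-D_t\mid\text{past}]\le-c\eta_t$ whenever $D_t\ge r_0$.

Also $|D_{t+1}-D_t|\le C\eta_t$. So for a small constant $c'>0$, the conditional mean of $e^{c'D_{t+1}}$ is at most $e^{c'D_t}$ if $D_t\ge r_0$, and at most $C$ otherwise. Thus $e^{c'D_t}+C(T-t)$ is a nonnegative supermartingale for $t\le T$. Its maximal inequality proves the lemma. ∎

The second lemma shows that if the luck oscillates at enough scales, the learner ends deep inside $\mathcal C$.

**Lemma 8.** *Consider a transversal instance and let $n=|\mathcal B|$. There are a constant $C_1$ and a finite set $\mathcal F$ of vectors, none orthogonal to $v$, with the following property. Let $0\le t_0\le\dots\le t_n=T$, let $r\ge\ell_T$, and put $\omega_j=\max_{t_j\le t\le T}\|Y_T-Y_t\|$. Suppose that $\operatorname{dist}(\lambda_t,\mathcal C)\le r$ for all $t\le T$, and that*

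$$\max_{t_j\le t\le T}\langle f,Y_T-Y_t\rangle>C_1(\omega_{j+1}+r)\qquad\text{for all }f\in\mathcal F,\ j<n.\tag{11}$$

*Then $\Gamma(\lambda_T)\ge r$.*

*Proof.* Each $b\in\mathcal B$ is positive on the relative interior of $\mathcal C$, so $0\notin\operatorname{conv}\mathcal B$. For nonempty $I\subseteq\mathcal B$, the point of least norm in $\operatorname{conv}I$ has positive inner product with every $b\in I$. If it is orthogonal to $v$, move it slightly toward an element of $I$. By transversality, we obtain $f_I\in\operatorname{conv}I$ with $\langle f_I,v\rangle\ne0$ and $\langle f_I,b\rangle>0$ for all $b\in I$. Let $\mathcal F$ consist of these vectors.

Apply (6) with the point of $\mathcal C$ nearest to $\lambda_{t_j}$. This gives $\|\lambda_t-\lambda_T\|\le C(\omega_j+r)$ for $t\ge t_j$. Also $\|\lambda_t-\Pi\lambda_t\|\le r$. So for a suitable constant $C_2$, the sets

$$I_j=\{b\in\mathcal B:\langle b,\lambda_T\rangle\le C_2(\omega_j+r)\}$$

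satisfy

$$a\in\mathcal D,\quad t_j\le t\le T,\quad\langle a,\lambda_t\rangle\le r\quad\Longrightarrow\quad\Pi a\in I_j\cup\{0\}.\tag{12}$$

Suppose $\Gamma(\lambda_T)<r$, and take a minimizing mistake path, starting at $s$. Let $\pi$ take the path's actions at the path's states and be greedy for $\lambda_T$ elsewhere. By (1), the vector $a=\mu^{E,s}-\mu^{\pi,s}$ satisfies $\langle a,\lambda_T\rangle<r$ and $\langle a,w\rangle>0$. Thus $\Pi a\ne0$, and (12) shows that $I_n\ne\emptyset$.

The $n+1$ nonempty sets $I_0\supseteq\dots\supseteq I_n$ cannot all be distinct. Let $I_j=I_{j+1}=I$ and $f=f_I$. Since $f\in\operatorname{span}\mathcal C$, (12) gives $\langle f,a_t\rangle\ge0$ in (5) for all $t\ge t_j$. Moreover $\langle f,\lambda_t\rangle\ge-Cr$, because $f$ is nonnegative on $\mathcal C$. Summing (5) from any $t\ge t_j$ yields

$$\langle f,Y_T-Y_t\rangle\le\langle f,\lambda_T\rangle-\langle f,\lambda_t\rangle+C\le C_2(\omega_{j+1}+r)+Cr.$$

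This contradicts (11) when $C_1$ is large enough. ∎

### C.3 Proof of Theorem 3

The increments of $Y_t$ are independent. In phase $k$, they have mean $(-1)^k\beta\eta_tv$. Put $\bar Y_t=\mathbb EY_t$.

Phase $k$ starts at time $T-\lfloor T/k!\rfloor$. For $k\ge2$, its learning rates are of order $\tau_T/T$. For fixed $k\ge2$ and large $T$, the rates in phase $k$ therefore sum to at least $c\tau_T/k!$, while those in all later phases sum to at most $C\tau_T/(k+1)!$. These constants do not depend on $k$.

Fix a large constant $k_0$. For $j<n$, let $t_j$ be the start of phase $k=k_0+2j$. For each $f\in\mathcal F$, one of the phases $k$ and $k+1$ has positive drift along $f$. Taking $t$ to be the start of that phase gives the first of the bounds

$$\max_{t\ge t_j}\langle f,\bar Y_T-\bar Y_t\rangle\ge\frac{c\beta\tau_T}{(k+1)!},\qquad\max_{t\ge t_{j+1}}\|\bar Y_T-\bar Y_t\|\le\frac{C\beta\tau_T}{(k+2)!}.$$

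The second follows from the bound on later phases.

Choose $k_0$ large enough, and then put $r=c'\beta\tau_T$ with $c'$ small enough. Then (11) holds whenever $\max_t\|Y_t-\bar Y_t\|\le r$. By Hoeffding's maximal inequality and $\sigma_T^2\le\bar\eta\tau_T$, this event fails with probability at most $Ce^{-c\beta^2\tau_T}$.

If $r\ge\ell_T$, Lemmas 7, 8 and 1 give $\mathrm{Err}(\lambda_T)\le Ce^{-r}$ outside an event of probability at most $CTe^{-c\beta^2\tau_T}$. The error is always bounded, so the claimed bound follows. If $r<\ell_T$, or if $T$ is bounded, the claimed bound holds after adjusting $c$ and $C$. Finally, comparison with Theorem 1 gives $\kappa>0$. ∎

### C.4 Proof of Theorem 4

For the agnostic teacher, $Y_{t+1}-Y_t=\eta_tW_t$, where the $W_t$ are independent, identically distributed, bounded and centered.

(a) Kolmogorov's inequality gives $\max_{t\le T}\|Y_t\|\le C_p\sigma_T$ with probability at least $1-p$. Apply (6) with $x=0$, then $\Gamma(\lambda)\le C\|\lambda\|$, and then Lemma 1(a).

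(b) Each $\langle f,W_t\rangle$ with $f\in\mathcal F$ has positive variance, since otherwise $\langle f,v\rangle=0$. For $\theta\in(0,\frac12]$ and $j<n$, put $t_j=T-\lfloor\theta^{j+1}T\rfloor$. The standard deviation of $\langle f,Y_T-Y_{t_j}\rangle$ is of order $\theta^{(j+1)/2}\sigma_T$.

We use the following consequence of the invariance principle (Prokhorov, 1956). For triangular arrays of independent centered variables with total variance one and uniformly vanishing summands, the maximum partial sum converges in law to the maximum of Brownian motion on $[0,1]$. This limit is almost surely positive.

Apply this to the time-reversed sums, and apply Kolmogorov's inequality to $\omega_{j+1}$. For large $T$, with probability at least $1-p/2$,

$$\max_{t\ge t_j}\langle f,Y_T-Y_t\rangle\ge c_p\theta^{(j+1)/2}\sigma_T,\qquad\omega_{j+1}\le C_p\theta^{(j+2)/2}\sigma_T$$

for all $f\in\mathcal F$ and $j<n$. The constants $c_p,C_p$ do not depend on $\theta$.

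Choose $\theta$ small, and then put $r=c_p'\sigma_T$ with $c_p'$ small. Then (11) holds on this event. Since $\sigma_T\asymp T^{1/2-\alpha}$, we have $r\ge\ell_T$ for large $T$, and the failure probability in Lemma 7 tends to zero. Lemmas 8 and 1 complete the proof. ∎
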